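\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Lest}{\widehat{L}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mrank}{\textsc{Model Ranker}}

\title{The Label Complexity of Model Selection on Adversarial Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many labels does it take to select a near-best classifier in one pass over a stream that need not be random? Suppose that the best of $k$ classifiers errs on at most a fraction $\beta$ of the stream. We give an algorithm that finds a classifier within $\eps$ of the best using $O((\beta^2/\eps^2+1/\eps)\log k)$ labels, whatever the length of the stream. This is optimal up to a constant when $\eps\le\beta^2$, and it saves a factor $\beta$ over passive sampling. We then determine the label complexity of every family of binary classifiers, up to one logarithm and a constant depending on the family. Only three finite rates occur, and active querying improves on the passive rate if and only if the Littlestone dimension $d_L$ is finite. With VC dimension $d$, the optimal active rate is $d\beta^2/\eps^2+\sqrt{d\,d_L}/\eps$ up to logarithms.
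\end{abstract}

\section{INTRODUCTION}

Choosing among trained classifiers is mostly a matter of paying for labels. Their predictions on incoming data are cheap, but learning which prediction was right takes an annotator. If the best classifier has error rate $\beta$ and we want one within $\eps\le\beta$ of it, labeling a uniform sample costs about $\beta/\eps^2$ labels per unit of model complexity. Active querying aims to pay less.

For a pool of i.i.d.\ examples, the possible saving is now known. A lower bound of order $\beta^2/\eps^2$ goes back to \citet{K06}, and \citet{H25} showed that this leading term is attainable for every VC class. In that setting, active learning always gains a factor $\beta$.

Deployed models often meet a stream instead. Each label must be requested at once or lost, and the data may drift arbitrarily. \citet{KGK21} posed the model selection problem for such adversarial streams, with a query bound that can be linear in the length of the stream. The i.i.d.\ methods do not carry over. They use early examples to locate the noise and to discard poor models, whereas on an adversarial stream the noise can move and a poor model can become the best. We ask whether the factor $\beta$ can still be gained, and for which families of classifiers.

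\paragraph{Contributions}
We give a one-pass algorithm, \mrank, that gains this factor on every stream fixed in advance. For $k$ classifiers and any number of classes, it takes $O(k)$ time per round and, with probability $1-\delta$, recommends a classifier within $\eps$ of the best after
\[
O\Big(\Big(\frac{\beta^2}{\eps^2}+\frac1\eps\Big)\log\frac k\delta\Big)
\]
queries (Theorem~\ref{thm:main}). The algorithm extends to infinite families, and with our lower bounds it classifies all binary families of at least three models (Theorem~\ref{thm:class}). Writing $b=\max\{\beta,\eps\}$, the rates are as follows, up to a factor $\log(e/b)$ and a constant depending on the family.
\begin{center}
\begin{tabular}{ll}
\hline
Family & Label complexity\\
\hline
finite & $b^2/\eps^2$\\
infinite, finite Littlestone dimension & $b^2/\eps^2+1/\eps$\\
infinite Littlestone dimension, finite VC dimension & $b/\eps^2$ (the passive rate)\\
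infinite VC dimension & $\infty$\\
\hline
\end{tabular}
\end{center}
In particular, thresholds on the line, the usual example of the power of active learning, gain nothing on adversarial streams. When the Littlestone dimension $d_L$ is finite, it enters only through a lower-order term $\sqrt{d\,d_L}/\eps$. We show that this term is optimal up to logarithms, and that our leading term is optimal up to a constant (Theorems~\ref{thm:dims} and~\ref{thm:finite}).

\section{RELATED WORKS}

\paragraph{Active Model Selection}
The \textsc{Model Picker} algorithm of \citet{KGK21} runs exponential weights and queries with probability equal to the larger of a floor and the weighted disagreement among the models. We keep this form of query rule, and change the weight update and the loss estimates. On a stream of length $T$, their adversarial query bound is of order $\sqrt{T\log k}+\beta T$. Online active regression \citep{CLS22} also handles worst-case streams in one pass, with a cost at least linear in the number of features. Subtracting a predicted label before importance weighting is a classical device, used for active inference by \citet{ZC24}. \citet{BKL18} and \citet{DGH23} learn sampling probabilities online to reduce the variance of one estimator. Here the variances of all models must be controlled together.

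\paragraph{Active Learning}
For i.i.d.\ data, \citet{K06} and \citet{BDL09} prove lower bounds of order $\beta^2/\eps^2$ and $d\beta^2/\eps^2$. General upper bounds long carried an extra factor, such as the disagreement coefficient, which can be as large as $1/\beta$ \citep{H14}. \citet{PZ23} compete with the best algorithm for a known marginal when $\eps$ is at least a constant times $\beta$. The closest result to ours is that of \citet{H25}, who removes the extra factor with a pool-based learner whose output need not belong to the family. His idea of sampling more heavily the small region responsible for the variance also underlies our method. Imposing one variance constraint per classifier appears in \citet{HAHLS15}. All of these analyses rely on i.i.d.\ data.

\paragraph{Online Learning and Bandits}
Label-efficient prediction \citep{CLS05,CHE23} bounds regret, which on adversarial streams does not bound the quality of a recommended model (Section~\ref{sec:problem}). Our weights have the linear update of Prod \citep{CMS07} and a variance bonus in the spirit of Exp3.P \citep{ACFS02}. For infinite families we use the fractional covers of \citet{ABDMNY21}, which build on \citet{L88} and \citet{BPS09}. \citet{ABDMNY21} show that the Littlestone dimension governs sampling against an adversary who observes the sampler. Our adversary observes nothing, so uniform sampling works for every VC class. The Littlestone dimension instead decides whether one can do better.

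\section{PROBLEM STATEMENT AND BACKGROUND}\label{sec:problem}

Let $\Hc$ be a family of $k\ge2$ classifiers (\emph{models}), where $k$ may be infinite. If the labels are binary, $d$ and $d_L$ denote its VC and Littlestone dimensions. Recall that $d_L$ is the largest depth of a complete binary tree, with an instance at each internal node and the two labels on its outgoing edges, in which every root-to-leaf path agrees with some model. We have $1\le d\le d_L\le\log_2k$. For other label sets we put $d=d_L=\infty$ and use only $k$.

An oblivious adversary fixes a stream $(x_1,y_1),\dots,(x_T,y_T)$. The learner knows $\Hc$ and $T$. In round $t$ it sees $x_t$, decides irrevocably whether to query $y_t$, and recommends a model $\pi_t\in\Hc$. Put
\[
\ell_{t,h}=\ind{h(x_t)\ne y_t},\qquad L_{t,h}=\sum_{r\le t}\ell_{r,h},\qquad L_t^*=\min_{h\in\Hc}L_{t,h}.
\]
The \emph{accuracy gap} is $(L_{T,\pi_T}-L_T^*)/T$. For $\beta\in[0,1]$ and $\eps\in(0,1]$, the \emph{label complexity} $N_\Hc(\beta,\eps)$ is the infimum of all $N$ with the following property. For every $T$, some learner has expected accuracy gap at most $\eps$, and makes at most $N$ queries in expectation, on each stream with $L_T^*\le\beta T$. A learner is \emph{passive} if it queries all rounds independently with the same fixed probability.

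Throughout, $b=\max\{\beta,\eps\}$, $[n]=\{1,\dots,n\}$, and $c,C$ are positive absolute constants that may change from line to line.

\begin{remark}
Low regret does not yield a good recommendation. Take two models, of which only the first is right in the first $0.4T$ rounds and only the second afterwards. Exponential weights follows the first until about round $0.8T$, although that model ends with accuracy gap $0.2$. Recommending the model played in a random round thus has expected gap tending to $0.16$. This conversion, which is used in the first part of Theorem~3 of \citet{KGK21}, is therefore not valid on adversarial streams. We estimate the losses of all models instead.
\end{remark}

\section{ALGORITHM AND ANALYSIS}

\subsection{The Algorithm}

The algorithm keeps a distribution $w_t$ over a finite set of \emph{experts}. Expert $i$ predicts a label $p_{t,i}$ as a function of $x_1,\dots,x_t$. For a finite family, the experts can be the models themselves. The \emph{reference label} $\bar y_t$ is a label predicted with the largest total weight. Define
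\[
\bar\ell_t=\ind{\bar y_t\ne y_t},\qquad
\ell_{t,i}=\ind{p_{t,i}\ne y_t},\qquad
a_{t,i}=\ind{p_{t,i}\ne\bar y_t},\qquad
z_{t,i}=a_{t,i}+\bar\ell_t-\ell_{t,i},
\]
and define $a_{t,h}$ and $z_{t,h}$ in the same way for a model $h$. Then $\ell_{t,h}-\bar\ell_t=a_{t,h}-z_{t,h}$, and $a_{t,h}$ is known without the label. To compare models we therefore only need to estimate the \emph{residuals} $z_{t,h}$. A residual is zero unless the reference is wrong and $h$ disagrees with it. In that case it is $2$ if $h$ is right and $1$ otherwise.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} \mrank

\smallskip
Input: experts with a positive prior $w_1$, and rates $0<q_-\le q_+\le1$.

Set $\lambda=q_-^2/10$, $\mu=\lambda/(4q_+)$ and $\Lest_{0,h}=0$. For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Observe $x_t$. Compute $\bar y_t$ and the dissenting weight $u_t=\inner{w_t,a_t}$.
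\item Set $q_t=\max\{q_-,\,q_+u_t\}$. Draw $P_t,Q_t\sim\Ber(q_t)$ independently, and query $y_t$ if either equals $1$.
\item Update $w_{t+1,i}\propto w_{t,i}\,\big(1-\mu a_{t,i}+\lambda P_tz_{t,i}/q_t^2\big)$.
\item Set $\Lest_{t,h}=\Lest_{t-1,h}+a_{t,h}-Q_tz_{t,h}/q_t$ and recommend $\pi_t\in\arg\min_{h\in\Hc}\Lest_{t,h}$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Query Probability}
The cost and the accuracy are governed by
\[
U_t=\sum_{r\le t}u_r\qquad\text{and}\qquad V_{t,h}=\sum_{r\le t}z_{r,h}/q_r .
\]
The query probabilities sum to at most $q_-T+q_+U_T$. Given the coins $P_r$, the variance of $\Lest_{t,h}$ is at most $2V_{t,h}$. The danger is a model of small weight that is right when nearly all the weight is wrong, since those rounds are seldom queried. For this reason step~3 divides by $q_t^2$ rather than $q_t$. In expectation, an expert is rewarded in proportion to the variance it has just incurred, so its weight grows until its dissent triggers queries. The penalty $\mu a_{t,i}$ needs no label and keeps the total dissent small. We use two coins so that the sampling probabilities do not depend on the coins that form the estimates.

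\paragraph{Experts}
Let $\dist(i,h)$ be the number of rounds $t\le T$ with $p_{t,i}\ne h(x_t)$. The experts form a \emph{$\kappa$-cover} if, for every instance sequence and every $h\in\Hc$,
\begin{equation}\label{eq:cover}
\sum_iw_{1,i}\exp(-q_-\dist(i,h))\ge e^{-\kappa}.
\end{equation}
A finite family with the uniform prior is a $(\log k)$-cover of itself. If $d_L<\infty$, Lemma~\ref{lem:cover} gives a cover with $\kappa=d_L(2+\log(1+q_-T/d_L))$.

\paragraph{Parameters}
Given $\beta$, $\eps$ and $\delta\in(0,1/2]$, set
\[
D=\min\Big\{\log k,\ d\log\frac eb\Big\}+\log\frac4\delta,\qquad
K=\min\Big\{\log k,\ d_L\log\frac e\eps\Big\}+\log\frac4\delta,
\]
so that $2\le D\le K$. For a large absolute constant $C_0$, fixed in the proof of Theorem~\ref{thm:main}, set
\[
n_+=\frac{C_0Db}{\eps^2},\qquad n_-=\max\Big\{b\,n_+,\ \frac{C_0\sqrt{DK}}{\eps}\Big\},\qquad q_\pm=\frac{n_\pm}T .
\]
We may assume $T\ge n_+$. Otherwise we feed each example to the algorithm the same large number of times, which preserves all error rates and uses no more real queries than simulated ones.

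If $n_-\le n_+$, we run Algorithm~1. The experts are the models if $\log k\le d_L\log(e/\eps)$, and those of Lemma~\ref{lem:cover} otherwise. If $n_->n_+$, in particular if $K=\infty$, we use the \emph{passive mode}: draw $Q_t\sim\Ber(q_+)$, query when $Q_t=1$, and recommend a minimizer of $\Lest_{t,h}=\sum_{r\le t}Q_r\ell_{r,h}/q_+$.

\subsection{Guarantees for Adversarial Streams}

The following inequality is the core of the analysis. It shows that every model is estimated about as well as if all rounds were queried at the high rate $q_+$, while this rate is paid for only about $L_T^*$ rounds. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

\begin{lemma}[Dissent and Variance]\label{lem:key}
Run Algorithm~1 with a $\kappa$-cover on any stream, and let $x>0$. With probability at least $1-e^{-x}$, for all $t\le T$ and $h\in\Hc$,
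\[
U_t+q_+V_{t,h}\le15L_{t,h}+120\,\frac{q_+}{q_-^2}\,(\kappa+x).
\]
\end{lemma}

\begin{proof}
Fix a round, condition on the earlier coins, and drop the index $t$. Let $\bar z=\inner{w,z}$. Then
\begin{equation}\label{eq:zbar}
\bar z\le2u\qquad\text{and}\qquad\bar z\le\bar\ell .
\end{equation}
The first bound holds because $z_i\le2a_i$. For the second, the reference label has at least the weight of the true label, so $\inner{w,\ell}\ge u$ and $\bar z=u+\bar\ell-\inner{w,\ell}\le\bar\ell$.

Write $g_i=-\mu a_i+\lambda Pz_i/q^2$. Since $\mu\le1/40$ and $\lambda/q^2\le1/10$, we have $39/40\le1+g_i\le6/5$. The updated weight $w_i'$ satisfies
\[
\frac{w_i}{w_i'}=\frac{1+\inner{w,g}}{1+g_i}
=1+\frac{(\mu a_i+\lambda P\bar z/q^2)-(\mu u+\lambda Pz_i/q^2)}{1+g_i}.
\]
Both brackets in the numerator are nonnegative and $\E P=q$. Hence
\[
\E\frac{w_i}{w_i'}\le1+\frac{40}{39}\Big(\mu a_i+\frac{\lambda\bar z}q\Big)-\frac56\Big(\mu u+\frac{\lambda z_i}q\Big).
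\]
We bound the middle term in two cases.
\begin{itemize}
\item If $\ell_i=0$, then $a_i=\bar\ell$ and $z_i=2\bar\ell$. By \eqref{eq:zbar} and $\mu\le\lambda/(4q)$, the term is at most $\frac{40}{39}\cdot\frac54\lambda\bar\ell/q\le\frac23\lambda z_i/q$.
\item If $\ell_i=1$, then \eqref{eq:zbar} and $q\ge q_+u$ give $\lambda\bar z/q\le2\lambda/q_+=8\mu$. The term is at most $\frac{40}{39}\cdot9\mu\le10\mu$.
\end{itemize}
In both cases, using $\lambda=4\mu q_+$,
\begin{equation}\label{eq:step}
\E\frac{w_i}{w_i'}\le1+10\mu\ell_i-\frac56\mu u-\frac{\lambda z_i}{6q}
\le\exp\Big(-\frac{2\mu}3\Big(u+\frac{q_+z_i}q-15\ell_i\Big)\Big).
\end{equation}

Put $Z_{t,i}=\sum_{r\le t}(u_r+q_+z_{r,i}/q_r-15\ell_{r,i})$, and define $Z_{t,h}$ likewise. By \eqref{eq:step},
\[
\Phi_t=\sum_i\frac{w_{1,i}^2}{w_{t+1,i}}\exp\Big(\frac{2\mu}3Z_{t,i}\Big)
\]
is a supermartingale with $\Phi_0=1$. With probability at least $1-e^{-x}$ it never exceeds $e^x$. On this event the Cauchy--Schwarz inequality gives
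\[
\sum_iw_{1,i}\,e^{\mu Z_{t,i}/3}\le\Big(\Phi_t\sum_iw_{t+1,i}\Big)^{1/2}\le e^{x/2}.
\]
Each round in which expert $i$ differs from model $h$ contributes at most $2q_+/q_-+15\le17q_+/q_-$ to $|Z_{t,i}-Z_{t,h}|$, and other rounds contribute nothing. As $\mu=q_-^2/(40q_+)$, it follows that $\mu Z_{t,i}/3\ge\mu Z_{t,h}/3-q_-\dist(i,h)$. By \eqref{eq:cover}, we get $\mu Z_{t,h}/3\le\kappa+x/2$. This proves the lemma, since $3/\mu=120q_+/q_-^2$.
\end{proof}

\begin{theorem}[Accuracy Gap and Queries]\label{thm:main}
Suppose $D<\infty$, and run \mrank\ with the above parameters on any stream. For each integer $s\ge1$, with probability at least $1-\delta^s$, the following holds in every round $t$ with $L_t^*\le\beta T$. The recommendation satisfies $L_{t,\pi_t}-L_t^*\le s\eps T$, and the number of queries so far is at most
\begin{equation}\label{eq:budget}
Cs\,\min\Big\{\frac{Db^2}{\eps^2}+\frac{\sqrt{DK}}{\eps},\ \frac{Db}{\eps^2}\Big\}.
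\end{equation}
Moreover, $N_\Hc(\beta,\eps)$ is bounded by \eqref{eq:budget} with $s=1$ and $\delta=1/2$.
\end{theorem}

\begin{proof}
Let $C_0=\max\{6,(2000C_1)^2\}$, where $C_1$ is the constant of Lemma~\ref{lem:dev}, a uniform Bernstein inequality. Assume first that $n_-\le n_+$, and put $v=bT/q_+=\eps^2T^2/(C_0D)$. The parameters satisfy
\begin{equation}\label{eq:params}
\frac K{q_-^2}\le\frac v{C_0},\qquad
\sqrt{vD}+\frac D{q_-}\le\frac{2\eps T}{\sqrt{C_0}},\qquad
\frac T{q_-v}\le\frac1{b^2}.
\end{equation}

\emph{Variance.} If the experts are the models, then $\kappa\le K$. Otherwise $d_L\log(e/\eps)\le K$, and $q_-T\le n_+\le C_0K/\eps^2$ gives
\[
\kappa\le d_L\big(2+\log(C_0/\eps^2)+\log(1+K/d_L)\big)\le(3+\log C_0)K.
\]
In both cases $\kappa+sD\le sC_0K$. By Lemma~\ref{lem:key} and \eqref{eq:params}, with probability at least $1-e^{-sD}$,
\begin{equation}\label{eq:var}
U_t+q_+V_{t,h}\le15L_{t,h}+120\,sbT\qquad\text{for all }t,h.
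\end{equation}

\emph{Estimation.} Condition on $P_1,\dots,P_T$. The $q_t$ and the residuals are then fixed, and the $Q_t$ are independent. With $\bar L_t=\sum_{r\le t}\bar\ell_r$,
\[
L_{t,h}-\bar L_t-\Lest_{t,h}=\sum_{r\le t}(Q_r/q_r-1)\,z_{r,h}.
\]
The residual sequence of $h$ is the sum of the indicators of $\{r:z_{r,h}\ge1\}$ and $\{r:z_{r,h}=2\}$. There are at most $2k$ such sets. For binary labels both sets equal $\{r:\bar y_r\ne y_r=h(x_r)\}$, and these sets form a system of VC dimension at most $d$. Since $\log(e+b^{-2})\le2\log(e/b)$, Lemma~\ref{lem:dev} applies with $q=q_-$, whichever term attains the minimum in $D$. With probability at least $1-2e^{-sD}$, it bounds the absolute value of the last sum, for all $t$ and $h$, by
\[
\frac{2C_1\eps T}{\sqrt{C_0}}\Big(2s+\frac{V_{t,h}}v\Big).
\]
By \eqref{eq:var}, $V_{t,h}/v\le15L_{t,h}/(bT)+120s$. Our choice of $C_0$ therefore gives
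\begin{equation}\label{eq:est}
\big|L_{t,h}-\bar L_t-\Lest_{t,h}\big|\le\frac\eps8\Big(sT+\frac{L_{t,h}}b\Big)\qquad\text{for all }t,h.
\end{equation}
Apply this to $\pi_t$ and to a best model at time $t$. If $L_t^*\le bT$, then, as $\eps\le b$,
\[
L_{t,\pi_t}-L_t^*\le\frac\eps8(2sT+2T)+\frac18(L_{t,\pi_t}-L_t^*).
\]
Hence $L_{t,\pi_t}-L_t^*\le s\eps T$.

\emph{Queries.} If $L_t^*\le bT$, then \eqref{eq:var} gives $U_t\le135sbT$. Thus
\[
\sum_{r\le t}q_r\le n_-+135\,sb\,n_+\le136\,s\,n_- .
\]
The process $\exp(\sum_{r\le t}(P_r+Q_r-4q_r))$ is a supermartingale. So with probability at least $1-e^{-sD}$, the number of queries up to any such round is at most $544sn_-+sD\le545sn_-$. The three failure probabilities sum to $4e^{-sD}\le\delta^s$.

\emph{Passive mode.} The last two inequalities in \eqref{eq:params} always hold with $q_+$ in place of $q_-$. Lemma~\ref{lem:dev}, applied with $q=q_+$ to the sets $\{r:\ell_{r,h}=1\}$, gives \eqref{eq:est} with $\bar L_t=0$. The accuracy bound follows as before, and the same supermartingale argument bounds the number of queries by $4n_++sD\le5sn_+$.

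For the last claim, run the algorithm with accuracy $\eps/2$ and $\delta=1/2$, and sum the tail bounds over $s$.
\end{proof}

Inequality \eqref{eq:est} gives more than a recommendation. It estimates the losses of all models, up to a common shift, in all rounds. It also lets us drop the assumption on $L_t^*$ if we accept a relative error. Below, $\widetilde O$ hides factors polylogarithmic in $1/\eps$ and $1/\delta$. This and all other deferred proofs are in Appendix~\ref{app}.

\begin{corollary}[Unknown Error Rate]\label{cor:rel}
For $\gamma,\eps\in(0,1]$, there is a learner that on every stream, with probability at least $1-\delta$, satisfies
\[
L_{t,\pi_t}\le(1+\gamma)L_t^*+\eps T\qquad\text{for all }t\le T
\]
and makes $\widetilde O\big(\min\{(\gamma^{-2}+\eps^{-1})\log k,\ d\gamma^{-2}+\sqrt{d\,d_L}\,\eps^{-1}\}\big)$ queries.
\end{corollary}

\subsection{Guarantees for Stochastic Streams}

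Suppose now that the stream is i.i.d.\ and $k<\infty$. Let $h^*$ have error probability at most $\beta$, and let every other model be worse by at least $\Delta>0$.

\begin{theorem}[Identification Probability]\label{thm:stoch}
Let $T\ge C(\beta+\Delta)\Delta^{-2}\log(k/\delta)$, and run \mrank\ with parameters $(\min\{1,2\beta+\Delta\},\Delta/4,\delta/2)$. With probability at least $1-\delta$, it recommends $\pi_T=h^*$ after $O((\beta^2/\Delta^2+1/\Delta)\log(k/\delta))$ queries.
\end{theorem}

\begin{proof}
For $h\ne h^*$, the variable $\ell_{t,h}-\ell_{t,h^*}$ has some mean $\Delta_h\ge\Delta$ and second moment at most $2\beta+\Delta_h$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ we have $L_{T,h^*}\le(2\beta+\Delta)T$ and $L_{T,h}-L_{T,h^*}\ge\Delta T/2$ for all $h\ne h^*$. Condition on such a stream and apply Theorem~\ref{thm:main} with $s=1$.
\end{proof}

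For comparison, Theorems~5 and~6 of \citet{KGK21} together give a bound of order $(\beta+\Delta)\Delta^{-3}\log(k/\delta)$ times the number of classes.

\section{LOWER BOUNDS AND OPTIMALITY}

In this section $\eps\le1/8$. Each lower bound uses a random stream drawn independently of the learner's coins, so the adversary is oblivious.

\begin{theorem}[Lower Bounds for Every Family]\label{thm:lower}
Let $\Hc$ be a binary family with at least three models.
\begin{enumerate}\itemsep0pt
\item[(a)] $N_\Hc(\beta,\eps)\ge c\,db^2/\eps^2$, and passive learners need at least $c\,db/\eps^2$ queries.
\item[(b)] If $\Hc$ is infinite, then $N_\Hc(\beta,\eps)\ge c/\eps$.
\item[(c)] If $d_L=\infty$, then $N_\Hc(\beta,\eps)\ge c\,b/\eps^2$.
\end{enumerate}
\end{theorem}

Part~(a) adapts the known i.i.d.\ bounds to our setting. It is proved in the appendix, along with~(b). In part~(c), the adversary orders the instances so that the learner recognizes an informative round only after it has passed.

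\begin{proof}[Proof of (c)]
By (b), we may assume $\beta\ge10\eps$. Put $\alpha=5\eps/\beta\le1/2$. We use a theorem of Shelah, in the form given by \citet{ALMM19}: if $d_L=\infty$, then for every $n$ there are instances $x^1,\dots,x^n$ and models $h_1,\dots,h_n$ with $h_i(x^j)=\ind{i\le j}$. Take $n=2^T$.

Mark each round independently with probability $\beta$, stopping once $\lfloor\beta T\rfloor$ rounds are marked. Keep an interval of indices, initially $[2^T]$. In each round show $x^j$, where $j$ is the last index in the lower half of the interval. Then keep the lower half if the round is marked and the upper half otherwise. The instance $x_t$ depends only on earlier marks. The final index gives a model $h_+$ that predicts $1$ exactly on the marked rounds, while $h_-=h_{2^T}$ predicts $0$ throughout.

Draw a uniform sign $\sigma$. Unmarked rounds get label $0$, and marked rounds get independent $\Ber((1+\sigma\alpha)/2)$ labels. Thus $L_T^*\le\beta T$ always. Suppose a learner makes at most $N\le\beta/(150\eps^2)=1/(6\alpha^2\beta)$ queries in expectation on each such stream. Given $\sigma$ and everything the learner has seen, the current round is marked with probability at most $\beta$. So under either sign it queries at most $\beta N$ marked rounds in expectation.

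Let $O$ consist of the marks, the learner's coins and the observed labels. By the chain rule, the KL divergence between the laws of $O$ under the two signs is at most
\[
\beta N\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2\beta N\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $M$ be the number of marked rounds, and let $\phi\in[0,\beta T]$ count those on which $\pi_T$ predicts $1$. Both are functions of $O$, and $\E M=\beta T-o(T)$ as $T\to\infty$. The number $F$ of marked rounds on which $\pi_T$ differs from $h_\sigma$ satisfies
\[
\E F=\tfrac12\E[M-\phi\mid\sigma=1]+\tfrac12\E[\phi\mid\sigma=-1]\ge\tfrac12\E M-\tfrac14\beta T=\tfrac14\beta T-o(T).
\]
Given $\sigma$ and $O$, each unqueried round counted by $F$ adds $\alpha$ in expectation to $L_{T,\pi_T}-L_{T,h_\sigma}$, and each queried one adds at least $-1$. All other rounds add a nonnegative amount. The expected gap is therefore at least $(\alpha\E F-2N)/T\ge5\eps/4-o(1)$, which exceeds $\eps$ for large $T$.
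\end{proof}

The next two theorems show that the terms of \eqref{eq:budget} are necessary.

\begin{theorem}[Dependence on the Dimensions]\label{thm:dims}\leavevmode
\begin{enumerate}\itemsep0pt
\item[(a)] For all integers $1\le d\le d'$, some family with VC dimension $d$ and $d_L\le d'$ satisfies, for all $\beta$ and $\eps$,
\[
N_\Hc(\beta,\eps)\ge c\min\Big\{\frac{db^2}{\eps^2}+\frac{\sqrt{d\,d'}}\eps,\ \frac{db}{\eps^2}\Big\}.
\]
\item[(b)] For every $d\ge1$ and $\beta\in(0,1]$, some family with VC and Littlestone dimension $d$ satisfies $N_\Hc(\beta,\eps)\ge c\,d\beta^2\log(e/\beta)/\eps^2$ for all $\eps\le c\beta^3$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Finite Families]\label{thm:finite}
For every $k\ge2$,
\[
c\Big(\frac{b^2\log k}{\eps^2}+\frac{\min\{1,kb\}}\eps\Big)
\le\sup_{|\Hc|\le k}N_\Hc(\beta,\eps)
\le C\Big(\frac{b^2}{\eps^2}+\frac{\min\{1,kb\log(1/\eps)\}}\eps\Big)\log k .
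\]
In particular, the supremum is $\Theta(\beta^2\eps^{-2}\log k)$ whenever $\eps\le\beta^2$.
\end{theorem}

Together these bounds give the classification announced in the introduction.

\begin{theorem}[Classification]\label{thm:class}
Let $\Hc$ be a binary family with at least three models. If $d=\infty$, then $N_\Hc(\beta,\eps)=\infty$. Otherwise there is a constant $C_\Hc$ such that, for all $\beta\in[0,1]$ and $\eps\le1/8$,
\[
cR\le N_\Hc(\beta,\eps)\le C_\Hc\,R\log\frac eb,\qquad
R=\begin{cases}
b^2/\eps^2&\text{if $\Hc$ is finite},\\
b^2/\eps^2+1/\eps&\text{if $\Hc$ is infinite and }d_L<\infty,\\
b/\eps^2&\text{if }d_L=\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
The lower bounds, including the case $d=\infty$, follow from Theorem~\ref{thm:lower}. In the first case, the upper bound follows from Theorem~\ref{thm:finite} and $\log(1/\eps)\le\log(1/b)+b/\eps$. In the other two it follows from Theorem~\ref{thm:main} and $D\le Cd\log(e/b)$. For the second case we also use
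\[
\sqrt{DK}\le K\le Cd_L\log(e/\eps)\le Cd_L\big(2\log(e/b)+b^2/\eps\big).\qedhere
\]
\end{proof}

\section{CONCLUSIONS}

Saving a factor $\beta$ over passive sampling requires neither random data nor a stored pool, and it is compatible with returning one of the given models. On adversarial streams the saving is available, up to a logarithm, exactly for the families of finite Littlestone dimension. Our lower-order terms are tight only up to logarithms, our adversary does not observe the queries, and the algorithm for infinite families is not computationally efficient. We leave these points open.

\appendix
\section{Proofs and Supplementary Lemmas}\label{app}

\subsection{Covers of Littlestone Families}

The following is a version of the fractional covering lemma of \citet{ABDMNY21}.

\begin{lemma}\label{lem:cover}
If $d_L<\infty$, there is a $\kappa$-cover with $\kappa=d_L(2+\log(1+q_-T/d_L))$.
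\end{lemma}

\begin{proof}
Write $p=q_-$ and $\theta=d_L/(d_L+pT)$. There is one expert for each $F\subseteq[T]$. It keeps a subfamily $\mathcal S$, initially $\Hc$. Its \emph{default} in round $t$ is the label $y$ that maximizes the Littlestone dimension of $\{h\in\mathcal S:h(x_t)=y\}$. Here the empty family has dimension $-1$, and ties go to $0$. If $t\notin F$, the expert predicts $y$ and leaves $\mathcal S$ unchanged. If $t\in F$, it predicts $1-y$ and restricts $\mathcal S$ to the models predicting $1-y$. This lowers the dimension of a nonempty $\mathcal S$, since the two restrictions cannot both have the dimension of $\mathcal S$.

The prior is the law of $F$ in the following experiment. Form $J$ by including each round independently with probability $p$. Then form $F$ by keeping each element of $J$ independently with probability $\theta$.

Fix the instances and a model $h$. Given $J$, build $F(J)$ round by round: call $t$ \emph{bad} if the default differs from $h(x_t)$, and put $t$ in $F(J)$ if it is bad and lies in $J$. Then $h$ stays in $\mathcal S$, so $|F(J)|\le d_L$. Whether $t$ is bad depends only on $J\cap[t-1]$. Hence the number $B$ of bad rounds satisfies $p\,\E B=\E|F(J)|\le d_L$. Also $\dist(F(J),h)\le B$ and $\Pr\{F=F(J)\mid J\}\ge\theta^{d_L}(1-\theta)^{|J|}$. By Jensen's inequality, the left side of \eqref{eq:cover} is at least
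\[
\E\big[\theta^{d_L}(1-\theta)^{|J|}e^{-pB}\big]\ge\exp\big(d_L\log\theta+pT\log(1-\theta)-d_L\big).
\]
Finally, $-pT\log(1-\theta)=pT\log(1+d_L/(pT))\le d_L$.
\end{proof}

\subsection{A Uniform Bernstein Inequality}

Besides symmetrization, contraction and Dudley's entropy integral, we use two standard results.
\begin{itemize}
\item \citet{Hau95}: for any probability measure $\nu$ and $\alpha\in(0,1]$, a set system of VC dimension at most $d$ has an $\alpha$-cover of size at most $e(d+1)(2e/\alpha)^d$ for the distance $\nu(A\triangle A')$.
\item Talagrand's inequality for independent variables that need not be identically distributed \citep{KR05}: let $X=\max_f|\sum_rf_r(Q_r)|$ over a finite class, with $\E f_r(Q_r)=0$, $|f_r|\le a$ and $\sum_r\E f_r(Q_r)^2\le\sigma^2$. Then $X\le C(\E X+\sigma\sqrt x+ax)$ with probability at least $1-e^{-x}$.
\end{itemize}

\begin{lemma}\label{lem:dev}
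Let $Q_r\sim\Ber(q_r)$, $r\in[T]$, be independent, with fixed $q_r\ge q>0$. Let $\Gc$ be a system of subsets of $[T]$, and let $v>0$ and $D\ge2$. Suppose that $\log|\Gc|\le D$, or that $\Gc$ has VC dimension at most $d$, where $d\ge1$ and $d\log(e+T/(qv))\le2D$. Then for each integer $s\ge1$, with probability at least $1-2e^{-sD}$, every set $A=G\cap[t]$ with $G\in\Gc$ and $0\le t\le T$ satisfies
\[
\Big|\sum_{r\in A}\Big(\frac{Q_r}{q_r}-1\Big)\Big|\le C_1\Big(\sqrt{vD}+\frac Dq\Big)\Big(s+\frac1v\sum_{r\in A}\frac1{q_r}\Big),
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
For an integer $j\ge1$, let $\Ac_j$ consist of those sets $A$ with $\sum_{r\in A}1/q_r\le jv$. Let $X_j$ be the maximum of the left side over $\Ac_j$. It suffices to show that
\begin{equation}\label{eq:peel}
\Pr\big\{X_j>C_1j(\sqrt{vD}+D/q)\big\}\le e^{-jD}.
\end{equation}
Indeed, these probabilities sum to at most $2e^{-sD}$ over $j\ge s$, and each $A$ lies in some $\Ac_j$ with $s\le j\le s+v^{-1}\sum_{r\in A}1/q_r$.

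The summands are bounded by $1/q$, and their total variance over $A\in\Ac_j$ is at most $jv$. Suppose $\log|\Gc|\le D$. For each $G$, apply the maximal form of Bernstein's inequality to its longest initial segment in $\Ac_j$, with failure probability $2e^{-3jD}$. A union bound over $G$ gives \eqref{eq:peel}.

In the VC case, take independent uniform signs $\xi_r$ and put
\[
\mathcal R=\E\max_{A\in\Ac_j}\Big|\sum_{r\in A}\frac{\xi_rQ_r}{q_r}\Big|,\qquad
\nu(A)=\sum_{r\in A}\frac{Q_r}{q_r^2},\qquad
\hat v=\max_{A\in\Ac_j}\nu(A),\qquad W=\nu([T]).
\]
Symmetrization gives $\E X_j\le2\mathcal R$. Symmetrization followed by contraction, with multipliers $q/q_r\le1$, gives $\E\hat v\le jv+2\mathcal R/q$.

Condition on the $Q_r$. Apply Haussler's bound to $\Gc$ and to the intervals $[t]$. This shows that, for $\rho\le\sqrt W$, the system $\Ac_j$ has a $\rho$-cover of size $(CW/\rho^2)^{d+1}$ for the distance $\sqrt{\nu(A\triangle A')}$. As $\emptyset\in\Ac_j$, Dudley's integral up to radius $\sqrt{\hat v}$ yields
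\[
\mathcal R\le C\,\E\sqrt{d\,\hat v\log(e+W/\hat v)},
\]
where the integrand is $0$ if $\hat v=0$. Let $B=T/(qv)$. Concavity of the logarithm gives $\hat v\log(e+W/\hat v)\le\hat v\log(e+B)+W/B$, and $\E W\le T/q=Bv$. By Jensen's inequality,
\[
\mathcal R^2\le CD(\E\hat v+v)\le CD(jv+\mathcal R/q).
\]
Hence $\mathcal R\le C(\sqrt{jvD}+D/q)$. Talagrand's inequality with $x=jD$ now gives \eqref{eq:peel}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rel}}

Let $J=\lceil\log_2(1/\eps)\rceil$. For $0\le j\le J$, run a copy of \mrank\ with $\beta_j=\min\{1,2^j\eps\}$, accuracy $\eps_j=(\gamma\beta_j+\eps)/6$ and confidence parameter $\delta/(J+2)$. Halt a copy when it is about to exceed its budget \eqref{eq:budget} with $s=1$. Also run the passive mode with $\beta=\eps$, accuracy $\eps$ and the same confidence parameter. Since $\eps/6\le\eps_j\le\beta_j\le6\eps_j/\gamma$, the total number of queries is as claimed.

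With probability at least $1-\delta$, all $J+2$ runs meet their guarantees. The passive run satisfies \eqref{eq:est} on any stream, so $|\Lest_{t,h}-L_{t,h}|\le(\eps T+L_{t,h})/8$. Therefore $\hat\beta_t=\eps+2\min_h\Lest_{t,h}/T$ obeys
\[
\max\{L_t^*,\eps T\}\le\hat\beta_tT\le3L_t^*+2\eps T .
\]
In round $t$, follow the first copy with $\beta_j\ge\min\{1,\hat\beta_t\}$. Then $L_t^*\le\beta_jT$, so this copy has not been halted. Since $\beta_j\le2\hat\beta_t$, its excess loss is at most $\eps_jT\le\gamma L_t^*+\eps T$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}

The next lemma is used three times. Fix integers $g\ge1$ and $1\le M\le M_0$, where
\[
M_0=\max\{1,\lfloor\beta^2/(36\eps^2)\rfloor\}\ge b^2/(72\eps^2).
\]
Put $m=\lfloor1/(6\eps\sqrt M)\rfloor$. Since $6\eps\sqrt M\le1$, we have $m\ge1$ and $m\ge1/(12\eps\sqrt M)$.

\begin{lemma}\label{lem:marked}
Consider a random stream of length $T=gMm$ with $g$ disjoint groups of $M$ marked rounds each. Suppose that, given the instances and the marks:
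\begin{enumerate}\itemsep0pt
\item[(i)] the marked labels are independent fair bits, and the other labels are fixed;
\item[(ii)] within each group, the rounds on which any given model predicts $1$ form an initial segment;
\item[(iii)] for each choice of one label per group, some model predicts these labels on the marked rounds and is right on all other rounds.
\end{enumerate}
Then $L_T^*\le\beta T$ always, and any learner with expected gap at most $\eps$ queries more than $gM/128$ marked rounds in expectation.
\end{lemma}

\begin{proof}
By (iii), $L_T^*\le g\lfloor M/2\rfloor$. This is $0$ if $M=1$. Otherwise it is at most $T/(2m)\le6\eps\sqrt M\,T\le\beta T$.

Let $Y$ be the number of marked labels equal to $1$. Let $W_{j,r}$ be the sum of $2y_t-1$ over the first $r$ rounds of group $j$, and let $W'_{j,r}$ be the same sum restricted to queried rounds. If $\pi_T$ predicts $1$ on segments of lengths $r_1,\dots,r_g$, then by (ii) and (iii),
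\[
L_{T,\pi_T}\ge Y-\sum_jW_{j,r_j},\qquad L_T^*\le Y-\sum_j\max\{W_{j,M},0\}.
\]
Khintchine's inequality $\E|W_{j,M}|\ge\sqrt{M/2}$ gives $\E\max\{W_{j,M},0\}\ge\sqrt{M/8}$.

Given the instances, marks, coins and observed labels, $r_j$ is fixed and the unobserved marked labels are still fair. So $\E W_{j,r_j}=\E W'_{j,r_j}$. Each query is decided before its label is seen, so $W'_{j,r}$ is a martingale in $r$. Doob's inequality gives $\E\max_rW'_{j,r}\le2\sqrt{n_j}$, where $n_j$ is the expected number of queries in group $j$. If $\sum_jn_j\le gM/128$, then
\[
\E[L_{T,\pi_T}-L_T^*]\ge g\sqrt{M/8}-2\Big(g\sum_jn_j\Big)^{1/2}\ge g\sqrt{M/32}>\frac T{6m\sqrt M}\ge\eps T.\qedhere
\]
\end{proof}

\paragraph{Part (a).}
We need instances $x^0,\dots,x^g$ and a label $y^0$ such that the models with $h(x^0)=y^0$ shatter $x^1,\dots,x^g$. Any shattered set of size $g+1$ provides them. If $d=1$ we can still take $g=1$, because two out of any three models agree at a given instance $x^0$, and these two differ somewhere else. Thus we can take $g\ge d/2$, or $g$ arbitrarily large if $d=\infty$.

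Let $M=M_0$. Group $j$ consists of $M$ copies of $x^j$ with independent fair labels, and the remaining rounds are $(x^0,y^0)$. Lemma~\ref{lem:marked} gives $N_\Hc\ge gM_0/128\ge c\,gb^2/\eps^2$. A passive learner must query with probability above $1/128$. Its expected number of queries then exceeds $T/128\ge c\,gb/\eps^2$.\qed

\paragraph{Part (b).}
Let $T=\lfloor1/(4\eps)\rfloor\ge2$ and $\Hc_0=\Hc$. Given an infinite $\Hc_{t-1}$, choose an instance $x_t$ on which two of its members differ, and a label $y_t$ that infinitely many of its members predict. These members form $\Hc_t$. The resulting stream has $L_T^*=0$. Let $p_j$ be the probability that the learner queries round $j$ on it.

For $2\le j\le T$, consider the two streams that follow this one before round $j$, show $x_j$ with either label, and then repeat $(x_1,y_1)$. Both have $L_T^*=0$. With probability $1-p_j$, the learner skips round $j$ and makes the same recommendation on both. That recommendation errs on at least one of them. So on one of the two streams the expected gap is at least $(1-p_j)/(2T)$, which forces $p_j\ge1/2$. Hence $N_\Hc\ge(T-1)/2\ge1/(32\eps)$.\qed

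\subsection{Proof of Theorem~\ref{thm:dims}}

\paragraph{Part (a).}
Take $d$ disjoint rooted trees of depth $\lfloor d'/d\rfloor$ in which each internal node has infinitely many children. The instances are the non-root nodes. A model chooses one path from the root in each tree, possibly of length zero, and predicts $1$ exactly on these paths. No two nodes of one tree are shattered, so the VC dimension is $d$. Each model predicts $1$ on at most $d'$ instances, so $d_L\le d'$.

We apply Lemma~\ref{lem:marked} with $g=d$ and $M=\min\{\lfloor d'/d\rfloor,M_0\}$. For each tree in turn, start at the root and repeat the following $M$ times: show $m$ fixed children of the current node, mark one of these $m$ rounds uniformly at random, and move to the marked child. Marked rounds get independent fair labels, and the others get label $0$. Conditions (i)--(iii) hold because the marked nodes of each tree form a path from the root.

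Within a block of $m$ rounds, the instances do not depend on the position of that block's mark. If the learner has seen a label $1$ in the block, the current round is unmarked. If it has seen $i$ labels in the block, all $0$, then by Bayes' rule the current round is marked with probability $1/(m-i/2)\le2/m$. Therefore
\[
N_\Hc\ge\frac m2\cdot\frac{dM}{128}\ge\frac{c\,d\sqrt M}\eps\ge c\min\Big\{\frac{\sqrt{d\,d'}}\eps,\frac{db}{\eps^2}\Big\}.
\]
Combining this with Theorem~\ref{thm:lower}(a) proves the claim.\qed

\paragraph{Part (b).}
Let $m=\lceil500/\beta\rceil$, $\eps\le1/(3m^3)$ and $\alpha=3\eps m^2\le1/m$. The instances are the pairs in $[d]\times[m]$ and one further point $x^0$. The model indexed by $r\in[m]^d$ predicts $1$ exactly on the pairs $(j,r_j)$. Both dimensions equal $d$.

Draw all $G_{ji}$ and $I_j$ independently and uniformly from $[m]$, and put $G'_{ji}=G_{ji}-\ind{i=I_j}$. Let $T=2dmn$, where $n\to\infty$. In the first half of the stream, each pair $(j,i)$ appears $n$ times, with independent $\Ber((1+\alpha G_{ji})/m)$ labels. In the second half it appears $\lfloor2n\alpha G'_{ji}/m\rfloor\le n$ times with label $0$, and the remaining rounds are $(x^0,0)$.

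Let $Y$ be the number of labels equal to $1$. Every model has loss at most $Y+2dn$, and $Y\le3dn$ except with probability $e^{-\Omega(n)}$. Outside that event, $L_T^*\le5dn\le\beta T$. A learner as in the definition of $N_\Hc$, with query bound $N$, thus has expected gap at most $\eps+o(1)$ and makes at most $N+o(1)$ queries in expectation. By the law of large numbers,
\[
L_{T,r}=Y+dn\Big(1-\frac2m\Big)-\frac{2n\alpha}m\,|\{j:r_j=I_j\}|+o(n),
\]
where the largest error term over $r$ is $o(n)$ in expectation. Up to $o(1)$, the gap of model $r$ is therefore $3\eps$ times the fraction of indices with $r_j\ne I_j$. Hence the recommended $r$ satisfies
\begin{equation}\label{eq:hit}
\sum_j\Pr\{r_j=I_j\}\ge\tfrac23d-o(1).
\end{equation}

Let $O$ consist of the learner's coins, the array $G'$, and the labels observed in the first half. The recommendation is a function of $O$. We compare the law of $O$ given $I=(I_1,\dots,I_d)$ with a reference law, under which the $G'_{ji}$ are independent and uniform on $\{0,\dots,m\}$ and the first-half labels are $\Ber((1+\alpha G'_{ji})/m)$. In the chain rule for the KL divergence:
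\begin{itemize}\itemsep0pt
\item the array $G'$ contributes $dm\log(1+1/m)\le d$;
\item each first-half query at a pair $(j,I_j)$ contributes at most $(\alpha/m)^2/(\theta(1-\theta))\le2\alpha^2/m$, where $\theta\in[1/m,2/m]$ is the reference mean;
\item all other queries contribute nothing.
\end{itemize}
The first half of the stream is independent of $I$. So, averaged over $I$, the expected number of first-half queries at the pairs $(j,I_j)$ is at most $(N+o(1))/m$. The mutual information between $I$ and $O$ is at most the average divergence from the reference law, hence at most $d+18\eps^2m^2N+o(1)$.

Since the $I_j$ are independent, the same quantity bounds the sum over $j$ of the mutual information between $I_j$ and $O$. Applying Fano's inequality to each $j$, using \eqref{eq:hit}, and letting $n\to\infty$, we get
\[
\tfrac23d\log m\le d\log2+d+18\eps^2m^2N .
\]
As $\log m\ge6$, this gives $N\ge d\log m/(54m^2\eps^2)\ge c\,d\beta^2\log(e/\beta)/\eps^2$.\qed

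\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph{Upper bound.}
Let $\tau=\lceil\log_2(1/\eps)\rceil$. If $kb\tau\ge1$, Theorem~\ref{thm:main} suffices, so assume $kb\tau<1$. Use the models as experts, with $\delta=1/2$ and $D=K=\log(8k)$. Then $n_-\le n_+$. We modify Algorithm~1 as follows.

A model \emph{retires} once it has disagreed with the reference more than $136\tau bT$ times. From then on its expert copies the reference. The reference is a weighted plurality label of the unretired models, or any label if none remain, so it is also a plurality label of all experts. If $u_t=0$, all residuals of the experts vanish and we make no query. We recommend a minimizer of $\Lest_{t,h}$ among unretired models, or any model if none remain.

Given the stream, the predictions of these experts depend only on earlier coins $P_r$. The supermartingale argument of Lemma~\ref{lem:key} therefore applies to them, with $\kappa=\log k$, and so does the conditioning in the proof of Theorem~\ref{thm:main}. Thus, with probability at least $1-2^{-s}$, both \eqref{eq:var} and \eqref{eq:est} hold with the experts in place of the models.

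Suppose this event occurs for some $s\le\tau$, and let $h^*$ be a best model. We have $a_{t,i}\le\ell_{t,i}+q_+z_{t,i}/q_t$. By \eqref{eq:var}, up to and including any round in which it might retire, $h^*$ has at most $16L_T^*+120sbT\le136\tau bT$ disagreements. So $h^*$ never retires. As in Theorem~\ref{thm:main}, the gap is then at most $s\eps$, and $U_T\le135sbT$. The gap is always at most $1$, $U_T$ is always at most $T$, and $2^{-\tau}\le\eps\le b$. Summing tails, the expected gap is at most $3\eps$ and $\E U_T\le271bT$.

At most $k(136\tau bT+1)\le137k\tau bT$ rounds have $u_t>0$, where we used $T\ge n_+\ge1/b$. The expected number of queries is therefore at most
\[
2\big(137k\tau b\,n_-+271b\,n_+\big)\le C\Big(\frac{b^2}{\eps^2}+\frac{kb\tau}\eps\Big)\log k .
\]
Running the whole argument with $\eps/3$ in place of $\eps$ proves the upper bound.

\paragraph{Lower bound.}
For the first term, let $g=\lfloor\log_2k\rfloor$ and take the $2^g$ models that realize all labelings of $x^1,\dots,x^g$ and predict $0$ on $x^0$. The proof of Theorem~\ref{thm:lower}(a) gives $N_\Hc\ge c\,gb^2/\eps^2$.

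For the second term, put
\[
T=\lfloor1/(4\eps)\rfloor,\qquad n=\max\{1,\lfloor\beta T/2\rfloor\}\le T/2,\qquad k'=\min\{k,\lfloor T/n\rfloor\}\ge2 .
\]
The models are the indicators of $k'$ points. Show each point $n$ times, and fill the rest of the stream with a point on which all models predict $0$. All labels are $0$, except for one at a uniformly random position among the first $k'n$ rounds. One model has loss $n-1\le\beta T$ and the others have loss $n+1$. An expected gap of at most $\eps$ thus requires finding the best model with probability at least $7/8$.

Fix the learner's coins, and let $B$ be the number of queries it makes in the first $k'n$ rounds when all answers are $0$. It succeeds with probability at most $B/(k'n)+1/2$, so $\E B\ge3k'n/8$. If the label $1$ lies at the $i$-th of these $B$ positions, the learner makes at least $i$ queries. Its expected number of queries is therefore at least $\E B^2/(2k'n)\ge9k'n/128$. Finally, $n\ge bT/4$ and $T\ge1/(8\eps)$, so $k'n\ge\min\{kn,T/2\}\ge c\min\{kb,1\}/\eps$.\qed

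\end{document}
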